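# The Best and Worst Temporal Dependence for Adaptive Conformal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Conformal Inference (ACI) keeps its coverage under any temporal dependence, but the length of its intervals changes. Zaffran et al. (2022) found that auto-regressive dependence shortens them. We ask what an arbitrary dependence can do when the marginal law of the scores is fixed. For small learning rates, we characterise every possible long-run law of ACI's effective level. The worst average half-length is the expected shortfall of the scores at level $\alpha$. When $1/\alpha$ is an integer, we find the exact worst case at every learning rate, including the largest frequency of infinite intervals. We then show that much of this loss is avoidable. A dithered version of ACI is valid on every window of every bounded sequence, and its half-length is asymptotically at most the expected shortfall at level $2\alpha$. Finally, for every bounded score distribution, we compute the exact minimax half-length of locally valid procedures. It can be approached without knowing the distribution.

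## 1 Introduction

Forecast errors on a time series are rarely independent, and the form of their dependence is much harder to learn than their histogram. A user of predictive intervals would therefore like to know what the histogram alone guarantees.

Conformal prediction (Vovk et al., 2005) provides *valid* intervals for exchangeable data. ACI (Gibbs and Candès, 2021) removes this assumption by correcting the miscoverage level online, with a learning rate $\gamma$. Its *validity* holds on every long window of every sequence. Its *efficiency*, that is, the length of its intervals, was analysed by Zaffran et al. (2022). They prove that adaptation has a cost of order $\gamma$ on i.i.d. scores. They then fix the variance of AR(1) residuals, increase the correlation, and observe numerically that the intervals shrink.

That experiment moves along one curve in the set of all time series with a given marginal law. We study the whole set. **How much can dependence help or hurt ACI, and how much of the harm is unavoidable?**

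Later work on *efficiency* addresses other questions. Srinivas (2025) shows that, on arbitrary sequences, staying within a constant factor of the best fixed interval can force many times the allowed number of errors. Principato and Stoltz (2025) keep *validity* and obtain length guarantees that improve when the conditional laws of the scores are restricted. Liu (2026) and Gui et al. (2026) quantify the cost of pathwise coverage constraints on i.i.d. data. Here, coverage is not relaxed, the dependence is not restricted, and the constants are exact.

The closest general result is due to Mannor et al. (2009). In a finite repeated game with one average constraint, they show that the best attainable reward is the convex hull of the reward in hindsight. Our minimax theorem can be read as an explicit evaluation of such an envelope for interval prediction.

**Contributions.**

- We characterise the possible long-run laws of ACI's effective level as $\gamma\to0$. When $1/\alpha$ is an integer, we give the worst one for every $\gamma$ (Section 3).
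- We introduce Dithered ACI. It retains ACI's *validity* and improves the worst-case half-length from the expected shortfall at level $\alpha$ to that at level $2\alpha$ (Section 4).
- We compute the minimax half-length for every marginal law. For Gaussian residuals and $\alpha=0.1$, dependence can lengthen ACI's intervals by 25%, whereas the unavoidable increase is 6.6% (Section 5).

## 2 Setting: scores with a fixed marginal law

Throughout, $0<\alpha<1/2$, and the scores $S_t=|y_t-\hat\mu(x_t)|$ lie in $[0,R]$. A *procedure* $\mathsf A$ chooses a radius $r_t$ from the past scores and an independent random seed. It outputs $[\hat\mu(x_t)\pm r_t]$, which is empty if $r_t<0$. Its error is $e_t=\mathbf 1\{S_t>r_t\}$.

Following Zaffran et al. (2022), we impute infinite intervals using the bound on the scores. We thus set
$$\bar r_t=\min(r_t^+,R),\qquad \mathcal R(\mathsf A,S)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\bar r_t .$$
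The long-run average length is $2\mathcal R$.

**Dependence.** Let $F$ be a distribution function on $[0,R]$, with quantile function $Q$. We denote by $\mathcal D(F)$ the set of sequences with $S_t\sim F$ for all $t$, and by $\mathcal E(F)$ the subset of stationary ergodic ones.

**ACI.** Starting from $\alpha_1=\alpha$, ACI uses
$$r_t=Q(1-\alpha_t),\qquad \alpha_{t+1}=\alpha_t+\gamma(\alpha-e_t).\tag{1}$$
It outputs $\mathbb R$ if $\alpha_t\le0$ and the empty set if $\alpha_t\ge1$. As in the analysis of Zaffran et al. (2022), $Q$ is known, which corresponds to an infinite calibration set.

Since $\alpha_t\in[-\gamma,1+\gamma]$, every window $I$ of consecutive times satisfies $|\sum_{t\in I}(e_t-\alpha)|\le(1+2\gamma)/\gamma$. This excludes the long runs of errors that a constant radius can produce. We ask competitors for a much weaker version of this property.

**Definition 2.1.** A procedure is *locally valid* if there is a function $b(n)=o(n)$, $b\ge0$, such that $\mathbb E\sum_{t\in I}e_t\le\alpha|I|+b(|I|)$ for every deterministic sequence in $[0,R]$ and every window $I$.

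**Expected shortfall.** For $\beta\in(0,1)$ and $S\sim F$, let
$$\mathrm{ES}_\beta(F)=\frac1\beta\int_{1-\beta}^1Q(u)\,du=\min_{c\in[0,R]}\Big\{c+\frac{\mathbb E(S-c)^+}{\beta}\Big\}.\tag{2}$$
The second expression is due to Rockafellar and Uryasev (2002). Finally, $P(x)$ denotes the projection of $x$ onto $[0,1]$.

## 3 Impact of the dependence on ACI efficiency

**Approach.** Under general dependence, $(\alpha_t)$ is not a Markov chain. In place of a stationary distribution, we study
$$H_T(x)=\frac1T\sum_{t=1}^T\mathbb P(\alpha_t\le x).$$
The main tool is that a path crosses each level as often upwards as downwards, up to one crossing. In this section $F$ is continuous.

### 3.1 All possible behaviours

**Theorem 3.1.** *(a) Let $\varepsilon_T=(1+2\gamma)/(\alpha\gamma T)$. For every $S\in\mathcal D(F)$ and all $T$ and $x$,*
$$P\Big(\frac{x-\gamma-\alpha}{1-\alpha}\Big)-\varepsilon_T\le H_T(x)\le P\Big(\frac{x+\gamma}{\alpha}\Big)+\varepsilon_T .$$

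*(b) Conversely, let $H$ be a distribution function satisfying*
$$P\Big(\frac{x-\alpha}{1-\alpha}\Big)\le H(x)\le P\Big(\frac x\alpha\Big)\quad\text{for all }x.\tag{3}$$
*For every $\gamma\le\alpha/3$ and $\delta>0$, there is $S\in\mathcal E(F)$ such that, for all large $T$ and all $x$,*
$$H(x-3\gamma)-\delta\le H_T(x)\le H(x+3\gamma)+\delta .$$

**Corollary 3.2.** *As $\gamma\to0$,*
$$\sup_{S\in\mathcal E(F)}\mathcal R(\mathrm{ACI},S)\to\mathrm{ES}_\alpha(F),\qquad \inf_{S\in\mathcal E(F)}\mathcal R(\mathrm{ACI},S)\to\frac1{1-\alpha}\int_0^{1-\alpha}Q(u)\,du .$$
*For $\gamma\le\alpha/3$, both errors are at most $3R\gamma/\alpha$.*

**Interpretation of the result.** Split the score distribution at $Q(1-\alpha)$. Dependence can move ACI's average half-length down to the mean of the lower part, or up to the mean of the upper part. Likewise, the median of $\alpha_t$, which determines the median length, ranges over $[\alpha/2,(1+\alpha)/2]$. A small $\gamma$ gives no uniform protection: it only requires the extremal sequences to have longer regimes.

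The set (3) is known in economics as the set of distributions of posterior $\alpha$-quantiles under a uniform prior (Benoît and Dubra, 2011; Yang and Zentefis, 2024; Kolotilin and Wolitzky, 2024). Thus the laws that ACI can produce are those of a conditional quantile given arbitrary side information. The proof of (b) borrows the quantile matching of Kolotilin and Wolitzky. Expected shortfall also arises from unknown dependence in the different problem of aggregating risks (Puccetti and Rüschendorf, 2014).

### 3.2 The exact worst case

Assume now that $\alpha=1/q$ for an integer $q$, which covers the usual levels. Put $h=\gamma\alpha$. Then $\alpha_t$ moves on the lattice $\Lambda=\alpha+h\mathbb Z$. Define a distribution function on $\Lambda$ by
$$H^\star_\gamma(x)=\frac1q\sum_{i=0}^{q-1}\min\{1,\Gamma(x+ih)\},\qquad \Gamma(y)=\sum_{j=0}^{q-1}P(y-jh).$$

**Theorem 3.3.** *Let $\alpha=1/q$ and $\gamma>0$.*

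*(a) Every $S\in\mathcal D(F)$ satisfies $\limsup_TH_T(x)\le H_\gamma^\star(x)$ for all $x\in\Lambda$.*

*(b) For every $\delta>0$, some $S\in\mathcal E(F)$ satisfies $\liminf_TH_T(x)\ge H_\gamma^\star(x)-\delta$ for all $x\in\Lambda$.*

*(c) If $1/\gamma$ is an integer and $\gamma\le2\alpha/(1-\alpha)$, the supremum of the long-run expected frequency of infinite intervals, over either class, is*
$$\frac{\gamma(1-\alpha^2)}{6\alpha}.$$

**Interpretation of the result.** One law is worst for all non-increasing functions of $\alpha_t$ simultaneously. It therefore gives the worst average length under any imputation by an upper bound on the scores. The extremal sequences consist of calm scores interrupted by regular spikes, whose size persists for a long time. ACI keeps a radius close to the size of the spikes during the calm steps as well.

For $\alpha=0.1$, the value in (c) is 1.65% at $\gamma=0.01$ and 8.25% at $\gamma=0.05$. For comparison, Zaffran et al. (2022) observe up to 6.22% at $\gamma=0.05$, although their experiment uses estimated quantiles.

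## 4 A dithered strategy based on ACI

In the sequences above, a score just over the radius costs ACI a full error. If the radius is drawn uniformly from an interval, the error probability grows only linearly with the score. This suggests learning the left end $c_t$ and the width $\theta_t$ of such an interval.

The left end follows the threshold version of ACI (see Angelopoulos et al., 2023) at level $2\alpha$. The width restores the level $\alpha$.

**Algorithm 1: Dithered ACI (DiACI).**

*Input:* $\alpha$, $R$ and a step $\eta\in(0,R]$. Set $c_1=\theta_1=0$. For $t=1,2,\dots$:

1. Draw $V_t$ uniformly on $[0,1]$.
2. If $c_t+\theta_t^+/2<R$, set $r_t=c_t+\theta_t^+V_t$. Otherwise set $r_t=R$.
3. Observe $S_t$ and update
$$c_{t+1}=c_t+\eta(\mathbf 1\{S_t>c_t\}-2\alpha),\qquad \theta_{t+1}=\theta_t+\eta(e_t-\alpha).$$

**Theorem 4.1.** *Consider any deterministic sequence in $[0,R]$ and any window $I$ of length $n$. Let $\widehat F_I$ be the empirical law of the scores in $I$. DiACI satisfies, surely,*
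$$\Big|\frac1n\sum_{t\in I}e_t-\alpha\Big|\le\frac{8R}{\eta n}.$$
*Moreover,*
$$\frac1n\sum_{t\in I}\mathbb E\,\bar r_t\le\mathrm{ES}_{2\alpha}(\widehat F_I)+2\eta+\frac{10R^2}{\alpha\eta n}.$$
*In particular, $\mathcal R(\mathrm{DiACI},S)\le\mathrm{ES}_{2\alpha}(F)+2\eta$ for every $F$ and every $S\in\mathcal D(F)$.*

**Interpretation of the result.** Srinivas (2025) rules out the best fixed interval as a benchmark on arbitrary sequences. The mean of the largest $2\alpha n$ scores is an attainable one, on every window and with the nominal coverage. DiACI needs neither $F$ nor a calibration set.

The proof treats $\theta_t$ as a Lagrange multiplier, as in the drift-plus-penalty method (Neely, 2010), and learns the minimiser in (2) online. Chen et al. (2026) also learn this minimiser online, in order to constrain the expected shortfall of a loss. Formula (2) and the usual pinball regret bound already give $\mathrm{ES}_\alpha$ as an upper bound for the threshold version of ACI. The gain from $\alpha$ to $2\alpha$ comes from the dithering.

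**The level $2\alpha$ is optimal.** Take i.i.d. scores with $\mathbb P(S_t>x)=2\alpha(1-x/R)$ on $[0,R]$. Any procedure has $\mathbb Ee_t\ge2\alpha(1-\mathbb E\bar r_t/R)$, so *validity* forces $\mathcal R\ge R/2$. On the other hand, $\mathrm{ES}_\beta=\alpha R/\beta<R/2$ for every $\beta>2\alpha$.

**Randomisation is necessary on arbitrary sequences.** Against a deterministic locally valid procedure, play $S_t=\min(\bar r_t+1/t,R)$ if $r_t<R$, and $S_t=0$ otherwise. Errors occur exactly when $r_t<R$, so the average half-length $m_T$ is at least $(1-\alpha)R-o(1)$. The average half-length at the errors is at most $m_T$, so the mean score is at most $\alpha m_T+o(1)$. Taking $c=0$ in (2) shows that $m_T$ is asymptotically at least twice the empirical $\mathrm{ES}_{2\alpha}$.

## 5 The minimax price of dependence

### 5.1 Exact value

Let $\check F$ be the least concave majorant of $F$ on $[0,\infty)$. It is a distribution function on $[0,R]$. It equals $F$ when the scores have a non-increasing density, for instance when the residuals are symmetric and unimodal. Define
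$$g_c(x)=\mathbf 1\{(1-\alpha)x\ge c\}\,\max\Big\{2(1-\alpha)x-c,\ \frac{x-c}{2\alpha}\Big\},$$
$$\mathrm M_\alpha(F)=\inf_{c\ge0}\Big\{c+\int g_c\,d\check F\Big\}.\tag{4}$$

**Theorem 5.1.** *For every distribution $F$ on $[0,R]$,*
$$\inf_{\mathsf A\text{ locally valid}}\ \sup_{S\in\mathcal E(F)}\mathcal R(\mathsf A,S)=\mathrm M_\alpha(F).$$
*More precisely:*

*(a) Every locally valid procedure, even one that knows $F$, satisfies $\sup_{S\in\mathcal E(F)}\mathcal R(\mathsf A,S)\ge\mathrm M_\alpha(F)$.*

*(b) For every $\varepsilon>0$, there is a locally valid procedure, depending only on $(\alpha,R,\varepsilon)$, such that $\mathcal R(\mathsf A,S)\le\mathrm M_\alpha(F)+\varepsilon$ for all $F$ and all $S\in\mathcal D(F)$. On every deterministic sequence it satisfies*
$$\frac1T\sum_{t\le T}\mathbb E\,\bar r_t\le\mathrm M_\alpha(\widehat F_{\{1,\dots,T\}})+\varepsilon+\frac{C(\alpha,R,\varepsilon)}T .$$

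*(c) The value satisfies*
$$(1-\alpha)\,\mathrm{ES}_{2\alpha}(\check F)\le\mathrm M_\alpha(F)\le\mathrm{ES}_{2\alpha}(\check F)\le\mathrm{ES}_{2\alpha}(F).$$

**Interpretation of the result.** For continuous $F$, we have $\mathrm{ES}_{2\alpha}(F)<\mathrm{ES}_\alpha(F)$. Hence ACI with a small learning rate is never minimax. By (c), DiACI with $\eta\to0$ is minimax up to a factor $1/(1-\alpha)$ for all symmetric unimodal residuals. The sequences used in (a) are regime-switching processes, i.i.d. within each regime.

### 5.2 Numerical values

The table evaluates our formulas for $\alpha=0.1$. The entries are half-lengths for laws conditioned on $[0,R]$, in the limit $\gamma,\eta\to0$ and then $R\to\infty$. No simulation is involved.

| | Standard Gaussian | Laplace, scale 1 |
|---|---|---|
| ACI, best dependence | 0.657 | 0.744 |
| ACI, i.i.d. scores: $Q(1-\alpha)$ | 1.645 | 2.303 |
| Minimax value: $\mathrm M_\alpha$ | 1.753 | 2.608 |
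| DiACI, bound for any dependence: $\mathrm{ES}_{2\alpha}$ | 1.755 | 2.609 |
| ACI, worst dependence: $\mathrm{ES}_\alpha$ | 2.063 | 3.303 |

In both cases, dithering removes more than two thirds of ACI's worst-case excess length and comes within 0.2% of the minimax value.

## 6 Conclusion

The marginal law of the scores determines sharp limits on what dependence can do to ACI. Its worst case is the expected shortfall at level $\alpha$. One uniform draw per step improves this level to $2\alpha$, and (4) gives the best value that any locally valid procedure can guarantee.

These are worst-case comparisons, and ACI can be shorter than DiACI on a given process, such as an i.i.d. Gaussian one. The exact worst law at fixed $\gamma$ when $1/\alpha$ is not an integer remains open, as does the worst case among Gaussian processes.

# Appendices

Appendix A describes the construction behind all our extremal sequences. Appendices B, C and D prove the results of Sections 3, 4 and 5 respectively.

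## A Block sequences

Take i.i.d. random vectors of length $N$, called *blocks*, and concatenate them. Delete the first $\tau$ entries, where $\tau$ is independent of the blocks and uniform on $\{0,\dots,N-1\}$.

The resulting sequence is stationary and ergodic, since it is a factor of a tower of height $N$ over an i.i.d. shift. Its marginal law is the average of the $N$ coordinate laws of a block. All but at most $2N$ of the first $T$ times belong to complete blocks, so long-run averages can be computed block by block.

## B Proofs of the results of Section 3

Let $U_t=1-F(S_t)$, which is uniform on $[0,1]$. Since $\alpha_t$ takes countably many values, almost surely
$$e_t=\mathbf 1\{U_t<\alpha_t\}.$$
Conversely, any sequence $(U_t)$ with uniform marginals arises in this way from $S_t=Q(1-U_t)$. We put $n_0=\lceil(1+2\gamma)/(\gamma\alpha)\rceil$.

### B.1 Proof of Theorem 3.1

**Part (a).** Let $A$ count the times $t\le T$ with $U_t<x+\gamma$. Let $C$ count those with $\alpha_t\le x$ and $e_t=0$. Follow the quantity $\min(\alpha_t,x+\gamma\alpha)$.

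- It increases by $\gamma\alpha$ at each time counted by $C$, and does not decrease at the other covered times.
- An error decreases it by at most $\gamma(1-\alpha)$, and only if $\alpha_t<x+\gamma$. Such a time is counted by $A$.

Hence $\gamma\alpha C-\gamma(1-\alpha)A\le1+2\gamma$. The errors with $\alpha_t\le x$ are also counted by $A$, so
$$\#\{t\le T:\alpha_t\le x\}\le C+A\le A/\alpha+T\varepsilon_T .$$
Since $\mathbb EA=TP(x+\gamma)$ and $H_T\le1$, the upper bound follows.

For the lower bound, follow $\max(\alpha_t,x-\gamma(1-\alpha))$. It never increases at an error, and decreases by $\gamma(1-\alpha)$ at each error with $\alpha_t>x$. A covered time increases it by at most $\gamma\alpha$, and only if $U_t\ge\alpha_t>x-\gamma$. The same count gives
$$\#\{t\le T:\alpha_t>x\}\le\frac{\#\{t\le T:U_t>x-\gamma\}}{1-\alpha}+T\varepsilon_T ,$$
and we take expectations.

**Part (b).** For each block, draw $\omega$ uniformly on $(0,1)$ and set
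$$u_-=\alpha\omega,\qquad u_+=\alpha+(1-\alpha)\omega,\qquad z=H^{-1}(\omega).$$
By (3), $z\in[u_-,u_+]$. Since $u_+-u_-\ge\alpha\ge3\gamma$, we may define $z'$ as the projection of $z$ onto $[u_-+\gamma,u_+-2\gamma]$.

The block contains $\lfloor\alpha N+V\rfloor$ copies of $u_-$, with $V$ an independent uniform variable on $[0,1]$. Its other entries equal $u_+$. The marginal law is therefore
$$\alpha\,\mathrm{Unif}[0,\alpha]+(1-\alpha)\,\mathrm{Unif}[\alpha,1]=\mathrm{Unif}[0,1].$$
Let $n_1=\lceil(n_0+2)/\alpha\rceil$ and $N>n_1$. We order the entries as follows.

1. First come $n_0$ copies of $u_-$. From any starting level, they bring $\alpha_t$ into $(u_--\gamma(1-\alpha),\,u_-+\gamma\alpha]$, which is invariant under this input.
2. Next come $\lfloor(z'-u_-)/(\gamma\alpha)\rfloor\le n_0$ copies of $u_+$. They are all covered, and bring $\alpha_t$ into $(z'-\gamma,\,z'+\gamma\alpha]$.
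3. Next comes the word of length $N-n_1$ whose first $i$ entries contain exactly $\lfloor\alpha i\rfloor$ copies of $u_-$, for each $i$.
4. The unused entries come last. The choice of $n_1$ ensures that the first three stages have enough entries of each kind.

During stage 3, we claim that the errors are exactly the copies of $u_-$. If this holds for the first $i$ entries, the level has moved by $\gamma(\alpha i-\lfloor\alpha i\rfloor)\in[0,\gamma)$. It then lies in $(z'-\gamma,z'+2\gamma)\subset(u_-,u_+)$, so the claim holds for the next entry.

Since $z'-z\in[-2\gamma,\gamma]$, we get $|\alpha_t-z|\le3\gamma$ at $N-n_1$ times of each complete block. As $z\sim H$, it suffices to take $N>n_1/\delta$. ∎

### B.2 Proof of Corollary 3.2

We have $\bar r_t=\ell(\alpha_t)$, where $\ell$ is non-increasing, takes values in $[0,R]$, and equals $Q(1-\cdot)$ on $(0,1)$. If two distribution functions satisfy $G_1\le G_2+\delta$, then $\int\ell\,dG_1\le\int\ell\,dG_2+R\delta$.

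Let $V$ be uniform on $[0,1]$. Part (a), and part (b) with $H(x)=P(x/\alpha)$, give
$$\mathbb E\,\ell(\alpha V+3\gamma)\le\sup_{S\in\mathcal E(F)}\mathcal R(\mathrm{ACI},S)\le\mathbb E\,\ell(\alpha V-\gamma).$$
Now $\mathbb E\,\ell(\alpha V)=\mathrm{ES}_\alpha(F)$, and a shift by $a$ changes this expectation by at most $R|a|/\alpha$. For the infimum, use the opposite inequalities and replace $\alpha V$ by $\alpha+(1-\alpha)V$. ∎

### B.3 Proof of Theorem 3.3

The steps of $\alpha_t$ are $+h$ and $-(q-1)h$. Thus $\alpha_t$ stays in a finite subset of $\Lambda$, and
$$\alpha_t\equiv\alpha+(t-1)h\pmod\gamma .\tag{5}$$

**Part (a).** Fix $x\in\Lambda$. The edge between $x$ and $x+h$ is crossed upwards exactly at the covered times with $\alpha_t=x$. It is crossed downwards exactly at the errors with $\alpha_t\in\{x+h,\dots,x+(q-1)h\}$. These two counts differ by at most one.

Let $D_T(y)=\#\{t\le T:e_t=1,\ \alpha_t\le y\}$. Adding the errors at each level and summing over the levels up to $x$ gives
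$$\#\{t\le T:\alpha_t\le x\}=\sum_{i=0}^{q-1}D_T(x+ih)+O(1),\tag{6}$$
where $O(1)$ depends only on $\alpha$ and $\gamma$.

By ACI's *validity*, $D_T(y)\le T/q+O(1)$. By (5), for $y\in\Lambda$ the event $\alpha_t\le y$ implies $\alpha_t\le y-j_th$, where $j_t$ is deterministic and cycles through $\{0,\dots,q-1\}$. An error on this event requires $U_t<y-j_th$, which has probability $P(y-j_th)$. Therefore
$$\mathbb ED_T(y)\le\frac Tq\min\{1,\Gamma(y)\}+O(1).$$
Together with (6), this proves (a).

**Part (b).** We follow $q$ copies of the recursion at once.

**Lemma B.1.** *Let $Y,k\in\Lambda$ and $u\in[k-h,k)$. The map $x\mapsto x+h-\gamma\mathbf 1\{u<x\}$ sends $\{Y-jh:0\le j<q\}$ onto $\{Y'-jh:0\le j<q\}$, where $Y'$ is the projection of $k$ onto $[Y-(q-1)h,\,Y+h]$.*

*Proof.* The lattice points that move down are those with $x\ge k$. The claim is immediate if none or all of the $q$ points move down. Otherwise, the points below $k$ are sent to $Y-(q-2)h,\dots,k$. The others are sent to $k-(q-1)h,\dots,Y-(q-1)h$. ∎

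Start from $Y_1=\alpha$ and iterate the lemma with the inputs $U_t$. This defines a sequence $Y_t\in[-\gamma,1+2\gamma]$. The level $\alpha_t$ is the unique element of $\{Y_t-jh:0\le j<q\}$ that satisfies (5).

*Choice of weights.* For $k\in\Lambda$, let $I_k=[k-h,k)\cap[0,1]$, and let $m_k$ be its length. For $k\le y$ in $\Lambda$, put $n_y(k)=\min\{q,1+(y-k)/h\}$. For all $x,y\in\Lambda$, exchanging the order of summation gives
$$\sum_{k\le y}m_k\,\#\{0\le j<n_y(k):k+jh\le x\}=\Gamma(\min(x,y)).\tag{7}$$
In particular, $\sum_{k\le y}m_kn_y(k)=\Gamma(y)$.

Let $y^\star$ be the smallest lattice point with $\Gamma(y^\star)\ge1$. Choose a probability vector $(w_y)$ on $\{y^\star-h,y^\star\}$ such that $\sum_yw_y\Gamma(y)=1$. On $[0,1]$, the measure
$$\nu=\mathrm{Leb}-\sum_yw_y\,\mathrm{Leb}|_{[0,y)}$$
is non-negative and gives no mass to points below $y^\star-h$.

*Blocks.* Let $N>qn_0$ be a multiple of $q!$. For each block, draw a pair $(y,k)$, $k\le y$, with probability $w_ym_kn_y(k)$, and write $n=n_y(k)$. The block has $N/n$ *spikes*, drawn uniformly from $I_k$. Its other entries are *fillers*, drawn from $\nu$ normalised.

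The spikes contribute $\sum_yw_y\,\mathrm{Leb}|_{[0,y)}$ to the marginal law. The fillers carry the remaining mass and thus contribute $\nu$; if $\nu=0$, there are none. The marginal law is therefore uniform.

Put $n_0$ spikes first. Then repeat the pattern "$n-1$ fillers, one spike" until the spikes are exhausted. Put the remaining fillers last.

*Dynamics.* By Lemma B.1, each of the first $n_0$ spikes moves $Y_t$ at least $h$ towards $k$, until it reaches $k$. So $Y_t=k$ when the repetitions begin.

A filler raises $Y_t$ by $h$ whenever $Y_t\le y^\star-h$, and $k+(n-1)h\le y^\star$. During one repetition, $Y_t$ therefore takes the values $k,k+h,\dots,k+(n-1)h$. Since $n\le q$, the spike returns it to $k$. The repetitions fill at least $N-qn_0$ positions of the block.

Given $(y,k)$, let $Y$ be uniform on these $n$ values. By (7), for $x\in\Lambda$,
$$\mathbb P(Y\le x)=\sum_yw_y\Gamma(\min(x,y))=\min\{1,\Gamma(x)\}.$$

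Finally, fix a block other than the first, and a position in it. Because of the shift $\tau$, the corresponding time $t$ is uniform modulo $q$ and independent of the blocks. Within the repetitions, $Y_t$ depends only on the position and on $(y,k)$. By (5), $\alpha_t=Y_t-Jh$, where $J$ is uniform on $\{0,\dots,q-1\}$ given $(y,k)$. Hence
$$\liminf_TH_T(x)\ge\Big(1-\frac{qn_0}N\Big)H^\star_\gamma(x),$$
and we take $N$ large.

**Part (c).** An interval is infinite exactly when $\alpha_t\le0$, and $0\in\Lambda$ because $1/\gamma$ is an integer. For $0\le i<q$, we have $\Gamma(ih)=hi(i+1)/2\le\gamma(q-1)/2\le1$. Thus
$$H^\star_\gamma(0)=\frac hq\sum_{i=0}^{q-1}\frac{i(i+1)}2=\frac{h(q^2-1)}6=\frac{\gamma(1-\alpha^2)}{6\alpha}.\qquad∎$$

## C Proof of Theorem 4.1

Write $\Delta_t=e_t-\alpha$ and $\Delta'_t=\mathbf 1\{S_t>c_t\}-2\alpha$.

**Validity.** The sequence $c_t$ increases when it is negative and decreases when it is at least $R$. It therefore stays in $[-2\alpha\eta,\,R+(1-2\alpha)\eta]$, an interval of length at most $2R$.

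If $\theta_t\ge2R+2\eta$, then $r_t=R$ and $e_t=0$. Hence $\theta_t\le2R+3\eta\le5R$ for all $t$.

If $\theta_t\le0$, then $e_t=\mathbf 1\{S_t>c_t\}$, so $\theta_{t+1}-\theta_t\ge c_{t+1}-c_t$. Every maximal stretch of such times starts at a value of at least $-\eta$. Hence $\theta_t\ge-\eta-2R\ge-3R$ for all $t$.

Telescoping now gives
$$\Big|\sum_{t\in I}\Delta_t\Big|\le\frac{8R}\eta,\qquad\Big|\sum_{t\in I}\Delta'_t\Big|\le\frac{2R}\eta .\tag{8}$$

**Efficiency.** Let $p_t(c)=c+(S_t-c)^+/(2\alpha)$, and let $\mathbb E_t$ integrate over $V_t$ only. We claim that
$$\mathbb E_t\Big[r_t+\frac{\theta_t^+}{2\alpha}\Delta_t\Big]\le p_t(c_t).\tag{9}$$
In the first case of step 2, this follows from $\mathbb E_tr_t=c_t+\theta_t^+/2$ and $\theta_t^+\mathbb E_te_t\le(S_t-c_t)^+$. In the second case, the left side equals $R-\theta_t^+/2\le c_t$.

We have $(\theta_{t+1}^+)^2\le(\theta_t^++\eta\Delta_t)^2$ and $\Delta_t^2=\alpha(1-\alpha)+(1-2\alpha)\Delta_t$. With (8), these give
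$$-\sum_{t\in I}\theta_t^+\Delta_t\le\frac{25R^2}{2\eta}+\frac{\eta\alpha(1-\alpha)n}2+4R.\tag{10}$$

Fix $c\in[0,R]$. The number $-\Delta_t'/(2\alpha)$ is a subgradient of $p_t$ at $c_t$, so
$$2\alpha\big(p_t(c_t)-p_t(c)\big)\le\Delta_t'(c-c_t)=\frac{(c-c_t)^2-(c-c_{t+1})^2}{2\eta}+\frac\eta2(\Delta_t')^2 .$$
Since $(\Delta_t')^2=2\alpha(1-2\alpha)+(1-4\alpha)\Delta_t'$, (8) yields
$$2\alpha\sum_{t\in I}\big(p_t(c_t)-p_t(c)\big)\le\frac{2R^2}\eta+\eta\alpha(1-2\alpha)n+R.\tag{11}$$

Combine (9)–(11), using $R\le R^2/\eta$ and $\bar r_t\le r_t+\eta$. We obtain
$$\sum_{t\in I}\mathbb E\bar r_t\le\sum_{t\in I}p_t(c)+2\eta n+\frac{10R^2}{\alpha\eta}.$$
Minimising over $c$ and applying (2) proves the second claim. For $S\in\mathcal D(F)$, take expectations over the scores before minimising. ∎

## D Proof of Theorem 5.1

### D.1 Preliminaries and proof of part (c)

The function $g_c(x)$ is non-negative, non-decreasing and right-continuous in $x$, with $g_c(0)=0$. It is non-increasing in $c$. Its definition also gives
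$$g_{c+\delta}(x+\delta)\le g_c(x)+\delta\qquad(\delta\ge0).\tag{12}$$

Put $x_0=c/(1-\alpha)$ and $x_1=c/(1-2\alpha)$. The first term in the maximum defining $g_c$ is the larger one exactly when $x\le x_1$. Hence $\Psi_c(\theta)=\int_0^\theta g_c$ equals
$$0\ \text{ on }[0,x_0],\qquad \theta((1-\alpha)\theta-c)\ \text{ on }[x_0,x_1],\qquad \frac{(\theta-c)^2}{4\alpha}\ \text{ on }[x_1,\infty).$$
Maximising a concave quadratic shows that, equivalently,
$$\Psi_c(\theta)=\max_{\lambda\in\{0\}\cup[\theta,\infty)}\lambda(\theta-c-\alpha\lambda).\tag{13}$$

Khintchine's theorem (Feller, 1971, Section V.9) states that a concave distribution function on $[0,\infty)$ is that of $\Theta V$, with $V$ uniform on $[0,1]$ and independent of $\Theta\ge0$. Apply it to $\check F$, so that $\Theta\le R$. With the convention $0/0=0$,
$$\int g_c\,d\check F=\mathbb E\,\frac{\Psi_c(\Theta)}\Theta=\mathbb E\max_{\rho\in\{0\}\cup[1,\infty)}\rho\big(\Theta(1-\alpha\rho)-c\big).\tag{14}$$

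By (13), $\Psi_c(\theta)\le((\theta-c)^+)^2/(4\alpha)$. Therefore $\int g_c\,d\check F\le\mathbb E(\Theta V-c)^+/(2\alpha)$, and $\mathrm M_\alpha(F)\le\mathrm{ES}_{2\alpha}(\check F)$. The last inequality of (c) follows from $\check F\ge F$.

For the first inequality, we check that $g_c(x)\ge((1-\alpha)x-c)^+/(2\alpha)$. This is clear outside $[x_0,x_1]$. On that interval, the right side is at most $x/2$ and the left side is at least $(1-\alpha)x$. Thus
$$c+\int g_c\,d\check F\ge(1-\alpha)\Big(x_0+\frac{\mathbb E(\Theta V-x_0)^+}{2\alpha}\Big)\ge(1-\alpha)\,\mathrm{ES}_{2\alpha}(\check F).\qquad∎$$

### D.2 Proof of part (a)

Each regime will use one uniform component of $\check F$, diluted with small scores by a factor $\rho$.

**Choice of the dilution.** Let
$$\rho_c(\theta)=\max\Big\{1,\frac{1-c/\theta}{2\alpha}\Big\}\le\frac1{2\alpha}.$$
The maximum in (14) is attained at $\rho_c(\Theta)$ if $(1-\alpha)\Theta\ge c$, and at $0$ if $(1-\alpha)\Theta\le c$. Consider
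$$m(c)=\mathbb E\big[\rho_c(\Theta)\,\mathbf 1\{(1-\alpha)\Theta\ge c\}\big].$$
This function is non-increasing and left-continuous, with $m(0)=1/(2\alpha)>1$ and $m(R)=0$. Its right limit $m(c+)$ is given by the same formula with a strict inequality.

Choose $c$ such that $m(c+)\le1\le m(c)$. By randomising between the two maximisers on $\{(1-\alpha)\Theta=c\}$, we obtain a maximiser $\rho$ with $\mathbb E\rho=1$ and $(\Theta,\rho)$ independent of $V$. Then (14) gives
$$\mathbb E\big[\rho\,\Theta(1-\alpha\rho)\big]=c+\int g_c\,d\check F\ge\mathrm M_\alpha(F).\tag{15}$$

**Blocks.** For each block, draw a regime $(\tilde\Theta,\tilde\rho)$ from the law of $(\Theta,\rho)$ weighted by $\rho$. In particular, $\tilde\rho\ge1$. Given the regime, draw $N$ independent entries as follows:

- with probability $1/\tilde\rho$, the entry is uniform on $[0,\tilde\Theta]$;
- otherwise, it follows the law of $\Theta V$ given $\rho=0$.

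The first case contributes $\mathbb P(\Theta V\in\cdot\,,\ \rho>0)$ to the marginal law. The second has total probability $\mathbb E[(\rho-1)\mathbf 1\{\rho>0\}]=\mathbb P(\rho=0)$, so it contributes $\mathbb P(\Theta V\in\cdot\,,\ \rho=0)$. The marginal law is therefore $\check F$.

Since $\check F\ge F$, the quantile coupling gives a Markov kernel from $\check F$ to $F$ that never decreases a value. Apply it independently to each entry. Appendix A then produces a sequence $S\in\mathcal E(F)$.

**Cost of validity.** Let $\mathcal G$ be generated by the shift and all the regimes. Given $\mathcal G$, the score $S_t$ is independent of $r_t$. In a block with $\tilde\Theta>0$,
$$\mathbb P(e_t=1\mid\mathcal G,r_t)\ge\frac{1-\bar r_t/\tilde\Theta}{\tilde\rho}.$$
Hence
$$\mathbb E[\bar r_t\mid\mathcal G]\ge\tilde\Theta\big(1-\tilde\rho\,\mathbb E[e_t\mid\mathcal G]\big),$$
which also holds trivially if $\tilde\Theta=0$.

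The seed is independent of the scores and of $\mathcal G$. Definition 2.1 therefore applies conditionally on both. It gives $\sum_{t\in I}\mathbb E[e_t\mid\mathcal G]\le\alpha N+b(N)$ for each complete block $I$. Averaging over the regimes and using (15),
$$\mathcal R(\mathsf A,S)\ge\mathrm M_\alpha(F)-\frac{R\,b(N)}{2\alpha N}.$$
Let $N\to\infty$. ∎

### D.3 Proof of part (b)

Let $\mu_c$ be the measure on $[0,\infty)$ with $\mu_c[0,x]=g_c(x)$. The following lemma is the counterpart of (9).

**Lemma D.1.** *For all $c,\lambda\ge0$, there is a random variable $X\ge0$ such that every measurable $\kappa:[0,\infty)\to[0,1]$ satisfies*
$$\mathbb EX+\lambda\big(\mathbb E\kappa(X)-\alpha\big)\le c+\int\kappa\,d\mu_c .$$

*Proof.* If $\lambda=0$, take $X=0$. Otherwise, put $\theta=\min(\lambda,c+2\alpha\lambda)$ and $a=\lambda-g_c(\theta)$. If $\lambda\le x_1$, then $\theta=\lambda$ and $a\ge0$. If $\lambda>x_1$, then $\theta=c+2\alpha\lambda>x_1$ and $a=0$. In both cases, $\lambda a=\theta a$.

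Give $X$ the probability law $(\mu_c|_{[0,\theta]}+a\delta_0)/\lambda$. Then $\lambda\mathbb E\kappa(X)\le a+\int\kappa\,d\mu_c$. Moreover, by integration by parts and (13),
$$\lambda(\mathbb EX+a)=\theta g_c(\theta)-\Psi_c(\theta)+\theta a=\theta\lambda-\Psi_c(\theta)\le\lambda(c+\alpha\lambda).$$
Dividing by $\lambda$ and adding the two inequalities gives the result. ∎

**Experts.** Let $\delta>0$ be such that $R/\delta$ is an integer. An expert is a pair $i=(c,\mathcal K)$, where $c\in\{\delta,2\delta,\dots,R+2\delta\}$ and $\mathcal K$ is a subset of $\{0,\delta,\dots,R\}$ containing $0$ and $R$.

For $x\le R$, let $K_x$ be the law with mean $x$ supported on the nearest points of $\mathcal K$ on either side of $x$. For $x>R$, let $K_x$ be the point mass at $R$. Define
$$p_i(s)=c+\int K_x([0,s))\,\mu_c(dx),\qquad s\in[0,R].$$
These finitely many functions take values in some bounded interval $[0,D]$.

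Given $\lambda\ge0$, expert $i$ outputs $r=R$ if $\alpha\lambda\ge R$. Otherwise it draws $X$ from Lemma D.1, and then $r$ from $K_X$. In both cases,
$$\mathbb Er+\lambda\big(\mathbb P(r<s)-\alpha\big)\le p_i(s)\quad\text{for all }s\in[0,R].\tag{16}$$
Indeed, in the first case the left side is non-positive. In the second, use $\mathbb Er\le\mathbb EX$ and the lemma with $\kappa(x)=K_x([0,s))$.

**Lemma D.2.** *Every $F$ on $[0,R]$ satisfies $\min_i\int p_i\,dF\le\mathrm M_\alpha(F)+3\delta$.*

*Proof.* In (4), it suffices to consider $c\le R$, because $g_c$ vanishes on $[0,R]$ for $c\ge R$. Fix such a $c$, and choose a grid value $c'\in[c+\delta,c+2\delta]$.

Let $\mathcal K$ consist of the abscissas of the vertices of the lower convex hull of the points $(j\delta,1-F(j\delta))$, $0\le j\le R/\delta$. Then $B(x)=\int(1-F)\,dK_x$ is this hull, extended by zero beyond $R$. It is convex, continuous and non-increasing, and it lies below $1-F$ on the grid.

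Each interval $[x,x+\delta]$ contains a multiple of $\delta$, so $B(x+\delta)\le1-F(x)$ for $x\ge0$. Since $B(\cdot+\delta)$ is convex, it follows that $B(x+\delta)\le1-\check F(x)$. A variable $Z\ge0$ with survival function $B$ is thus stochastically smaller than $\Theta V+\delta$.

For $i=(c',\mathcal K)$, Fubini's theorem, monotonicity and (12) give
$$\int p_i\,dF=c'+\int B\,d\mu_{c'}\le c'+\mathbb Eg_{c'}(Z)\le c+2\delta+\mathbb Eg_{c+\delta}(\Theta V+\delta)\le c+\int g_c\,d\check F+3\delta .$$
Take the infimum over $c$. ∎

**Procedure.** Let $N_{\rm ex}$ be the number of experts. Give them probability weights $w_{t,i}\propto\exp(-\zeta\sum_{u<t}p_i(S_u))$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for every $j$ and $T$,
$$\sum_{t\le T}\sum_iw_{t,i}\,p_i(S_t)\le\sum_{t\le T}p_j(S_t)+\frac{\log N_{\rm ex}}\zeta+\frac{\zeta D^2T}8 .\tag{17}$$

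At time $t$, draw an expert from $w_t$ and run it with the multiplier $\lambda_t$, where
$$\lambda_1=0,\qquad\lambda_{t+1}=\big(\lambda_t+\eta(e_t-\alpha)\big)^+ .$$

No error occurs when $\lambda_t\ge R/\alpha$, so $\lambda_t\le R/\alpha+\eta$ for all $t$. Since $\eta(e_t-\alpha)\le\lambda_{t+1}-\lambda_t$, every window satisfies, surely,
$$\sum_{t\in I}(e_t-\alpha)\le\frac R{\alpha\eta}+1 .$$
The procedure is therefore locally valid.

Next, $\lambda_{t+1}^2\le\lambda_t^2+2\eta\lambda_t(e_t-\alpha)+\eta^2$, so $\sum_{t\le T}\lambda_t(e_t-\alpha)\ge-\eta T/2$. With (16) and (17), for every deterministic sequence and every expert $j$,
$$\frac1T\sum_{t\le T}\mathbb E\bar r_t\le\frac1T\sum_{t\le T}p_j(S_t)+\frac\eta2+\frac{\zeta D^2}8+\frac{\log N_{\rm ex}}{\zeta T}.$$

Choose $\delta$, and then $\eta$ and $\zeta$, so that $3\delta+\eta/2+\zeta D^2/8\le\varepsilon$. Lemma D.2 applied to the empirical law gives the bound for deterministic sequences. For $S\in\mathcal D(F)$, take expectations over the scores and apply Lemma D.2 to $F$. This proves (b). Together with (a), it gives the minimax identity. ∎
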